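\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newcommand{\cls}[1]{\mathcal{M}_{\mathrm{#1}}}
\newcommand{\dgnn}[1]{\mathcal{M}_{\mathrm{dGNN}_{#1}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}

\newtheorem{theorem}{Theorem}[section]
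\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Let the Features Be the Weights: A Short Proof of the\\
Distinguishing Power of Anonymous and Degree-Aware MPNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geerts, Mazowiecki and P\'erez compared anonymous and degree-aware
message-passing neural networks (MPNNs) with the Weisfeiler-Lehman (WL)
algorithm, round by round. We give a short, self-contained proof of both of
their main theorems. The central task is to simulate a round of the WL algorithm
by a single ReLU or sign layer. We show that the aggregated feature vectors can
themselves serve as the weights of this layer: once they are sorted by length,
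their thresholded Gram matrix is triangular. No matrix is inverted and no
multiset is encoded as a number. Furthermore, all upper bounds follow from one
induction, and all separations from one labelled graph with five vertices. We
also correct an additional claim, made outside the two theorems, about graph
convolutional networks with a fixed normalisation.
\end{abstract}

\section{Introduction}\label{sec:intro}
A graph neural network (GNN) repeatedly replaces the feature vector of each
vertex by a function of that vector and those of the neighbours. Its
distinguishing power is measured by the pairs of vertices that receive different
vectors. Xu et al.~\cite{Xu} and Morris et al.~\cite{Morris} showed that the
Weisfeiler-Lehman (WL) algorithm bounds this power and that suitable GNNs attain
the bound.

Geerts, Mazowiecki and P\'erez~\cite{GMP} refined this picture within the
framework of message-passing neural networks (MPNNs)~\cite{Gilmer}. Their first
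main theorem says that anonymous MPNNs, ReLU networks and sign networks all match
the WL algorithm with one layer per round. Their second says that MPNNs with
access to degrees can be ahead of the WL algorithm by one round, but not by more.
It also classifies six architectures, among them the graph convolutional networks
(GCNs) of Kipf and Welling~\cite{KW}.

Most of the work in both theorems lies in simulating the WL algorithm. The
construction in~\cite{GMP} follows that in~\cite{Morris} and keeps the distinct
feature vectors linearly independent. In each round it maps the features to unit
vectors using a right inverse, encodes the resulting count vectors as numbers in
a positional system, and thresholds the ratios of these numbers. The last two
steps are carried out in one lemma for sign and another for ReLU. The same method
underlies later results on relational networks~\cite{Barcelo,Huang}. Bravo,
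Kozachinskiy and Rojas~\cite{Bravo}, simplifying a result of Amir et
al.~\cite{Amir}, have a short proof for non-polynomial analytic activation
functions. It rests on Taylor series and covers neither ReLU nor sign.

\paragraph{Contributions.}
We prove Theorems~5.1 and~6.1 of~\cite{GMP} in full and under the same
assumptions. They carry the same numbers here, and our proofs use no result from
the literature on neural networks.
\begin{enumerate}[(i)]
\item We replace the construction above by taking the \emph{transposed aggregated
features} as the weight matrix (Lemma~\ref{lem:gram}). Correctness comes down to
the inequality $2\langle\bx,\by\rangle<\|\bx\|^2+\|\by\|^2$ for $\bx\neq\by$.
The lemma treats ReLU and sign together. It accepts arbitrary vectors, so the
features never have to be converted to unit vectors or counts.
\item One induction gives all upper bounds (Proposition~\ref{prop:upper}), with no
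translation of degree-aware MPNNs into anonymous ones.
\item One labelled graph with five vertices gives all separations
(Proposition~\ref{prop:five}). It replaces four graphs with up to ten vertices.
\item Outside the two theorems, it is claimed in~\cite{GMP} that a trade-off
parameter lets the GCNs of~\cite{KW} keep pace with the WL algorithm. We show
that this can fail in the first round, and that it holds with a delay of one
round (Section~\ref{subsec:fixed}). The proofs of the two theorems do not depend
on this part.
\end{enumerate}

Several ingredients are borrowed. Linear independence as an invariant is due
to~\cite{Morris}, and the induction in~(ii) is that of~\cite{Xu,Morris} with a
shifted index. Recognising a vertex's own label by a non-integer coefficient
comes from~\cite{Xu,GMP}. Triangular activation matrices are a standard tool in
finite interpolation, where they are usually obtained after projecting the data
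onto a line; see, e.g.,~\cite{Zhang,Morris}. We avoid the projection by using the
familiar fact that a hyperplane separates a longest vector of a finite set from
the others.

\paragraph{Structure of the paper.}
Sections~\ref{sec:prelims}--\ref{sec:compare} recall the setting of~\cite{GMP}.
The theorem on anonymous MPNNs is proved in Section~\ref{sec:anon} and the one on
degree-aware MPNNs in Section~\ref{sec:deg}. Section~\ref{sec:concl} contains
closing remarks.

\section{Preliminaries}\label{sec:prelims}
Labels, weights and parameters range over the field $\mathbb{A}$ of real algebraic
numbers. We write $\bI$ for the identity matrix and $\bJ$ for the all-ones matrix.
The bracket $[v\in S]$ equals $1$ if $v\in S$ and $0$ otherwise.

\paragraph{Labelled graphs.}
Let $G=(V,E)$ be an undirected graph on $n$ vertices, without loops or isolated
vertices. Vertex $v$ has neighbourhood $N(v)$ and degree $d_v$. The adjacency
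matrix is $\bA$ and the diagonal matrix of degrees is $\bD$. A \emph{labelling}
is a matrix $\bL$ with one row $\bL_v$ for each vertex. Its \emph{classes} are
the maximal sets of vertices with the same row. We write $\bL\sqsubseteq\bL'$ if
$\bL_v=\bL_w$ always implies $\bL'_v=\bL'_w$, and $\bL\equiv\bL'$ if the two
labellings have the same classes.

We call $\bL$ \emph{independent} if its distinct rows are linearly independent
(``row-independent modulo equality'' in~\cite{Morris,GMP}). As in those papers,
the input labelling $\bnu$ of $G$ is assumed to be independent. One-hot labellings
are an example.

\paragraph{Weisfeiler-Lehman colours.}
The WL algorithm computes the colourings
\[
\bc^{(0)}:=\bnu,\qquad
\bc^{(t)}_v:=\bigl(\bc^{(t-1)}_v,\ \ldbl \bc^{(t-1)}_u\mid u\in N(v)\rdbl\bigr),
\]
where $\ldbl\cdot\rdbl$ denotes a multiset. Only the classes of these colourings
matter, and we compare them with labellings using $\sqsubseteq$.

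\paragraph{Activation functions.}
Throughout, $\sigma$ is either ReLU or sign, applied entrywise. We use only that
\begin{equation}\label{eq:sigma}
\sigma(x)=\sigma(-1)\ \text{ for } x<0,\qquad
\sigma(x)\neq\sigma(-1)\ \text{ for } x>0 .
\end{equation}

\section{Message passing neural networks}\label{sec:mpnn}
\subsection{Definition}
A \emph{degree-aware MPNN} with $T$ rounds starts from $\bL^{(0)}:=\bnu$ and
computes
\[
\bL^{(t)}_v:=\textsc{Upd}^{(t)}\Bigl(\bL^{(t-1)}_v,\
\sum_{u\in N(v)}\textsc{Msg}^{(t)}\bigl(\bL^{(t-1)}_v,\bL^{(t-1)}_u,d_v,d_u\bigr)\Bigr)
\qquad(1\le t\le T),
\]
for computable vector-valued functions $\textsc{Msg}^{(t)}$ and
$\textsc{Upd}^{(t)}$. It is \emph{anonymous} if its messages ignore both degrees.
The two classes are denoted by $\cls{deg}$ and $\cls{anon}$, so that
$\cls{anon}\subseteq\cls{deg}$.

\subsection{Examples}
Below, a \emph{bias matrix} $\bB$ is a matrix whose rows all equal one vector
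$\bb$.

\begin{example}[GNNs]\label{ex:gnn}
The class $\cls{GNN}^\sigma$ consists of the networks
\[
\bL^{(t)}:=\sigma\bigl(\bL^{(t-1)}\bW_1^{(t)}+\bA\bL^{(t-1)}\bW_2^{(t)}+\bB^{(t)}\bigr).
\]
They are anonymous MPNNs: a neighbour with label $\by$ sends $\by\bW_2^{(t)}$, and
$\textsc{Upd}^{(t)}(\bx,\bz):=\sigma(\bx\bW_1^{(t)}+\bz+\bb^{(t)})$.
\end{example}

\begin{example}[Convolutional networks]\label{ex:gcn}
For an $n\times n$ matrix $\bP$, a \emph{$\bP$-network} computes
\[
\bL^{(t)}:=\sigma\bigl(\bP\bL^{(t-1)}\bW^{(t)}+\bB^{(t)}\bigr).
\]
The class $\dgnn{i}$ consists of the $\bP_i$-networks, with $\bP_i$ as in
Table~\ref{tab:P}. The weights and biases are free. For $i=6$ so are the
parameters $p,r\in[0,1]$, which are trainable in that
architecture~\cite{PiNet}.

Each $\bP_i$ has an entry $\alpha(d_v,d_u)$ at $(v,u)$ for $u\in N(v)$, an entry
$\beta(d_v)$ at $(v,v)$, and zeros elsewhere. These networks are thus degree-aware
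MPNNs, with
\[
\textsc{Msg}^{(t)}(\bx,\by,d_v,d_u):=
\Bigl(\tfrac{\beta(d_v)}{d_v}\,\bx+\alpha(d_v,d_u)\,\by\Bigr)\bW^{(t)},\qquad
\textsc{Upd}^{(t)}(\bx,\bz):=\sigma(\bz+\bb^{(t)}).
\]
For $i=1,3$ the messages do not depend on $d_u$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$\bP_1=\bD^{-1}\bA$ &
$\bP_4=(\bD+\bI)^{-1/2}(\bA+\bI)(\bD+\bI)^{-1/2}$\\[2pt]
$\bP_2=\bD^{-1/2}\bA\bD^{-1/2}$ &
$\bP_5=\bD^{-1/2}\bA\bD^{-1/2}+\bI$\\[2pt]
$\bP_3=(\bD+\bI)^{-1}(\bA+\bI)$ &
$\bP_6=(r\bI+(1-r)\bD)^{-1/2}(\bA+p\bI)(r\bI+(1-r)\bD)^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{The six architectures of~\cite{GMP}. The GCNs of~\cite{KW} use $\bP_4$.}
\label{tab:P}
\end{table}

\section{Comparing classes of MPNNs}\label{sec:compare}
Let $\bL_M^{(t)}$ be the labelling of $M$ after round $t$. The class $\cls{WL}$
contains, for each $T$, the WL algorithm run for $T$ rounds, with labellings
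$\bc^{(0)},\dots,\bc^{(T)}$.

\begin{definition}
Let $M$ have $T$ rounds. We write $M\preceq M'$ if $M'$ has $T$ rounds and
$\bL_{M'}^{(t)}\sqsubseteq\bL_M^{(t)}$ for all $t\le T$. We write
$M\preceq_{+1}M'$ if $M'$ has $T+1$ rounds and
$\bL_{M'}^{(t+1)}\sqsubseteq\bL_M^{(t)}$ for all $t\le T$.
\end{definition}

For classes, $\mathcal{M}\preceq\mathcal{M}'$ means that, on every labelled graph,
each $M\in\mathcal{M}$ satisfies $M\preceq M'$ for some $M'\in\mathcal{M}'$. The
relation $\preceq_{+1}$ is lifted likewise. As in~\cite{Morris,GMP}, the graph is
fixed first, so $M'$ may depend on it. Two classes are \emph{equally strong} if
$\preceq$ holds in both directions.

\section{The power of anonymous MPNNs}\label{sec:anon}

\begin{theorem}[{\cite[Theorem~5.1]{GMP}}]\label{thm:anon}
Any two of $\cls{WL}$, $\cls{GNN}^{\mathrm{ReLU}}$, $\cls{GNN}^{\mathrm{sign}}$
and $\cls{anon}$ are equally strong.
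\end{theorem}

It suffices to establish, for both choices of $\sigma$, the chain
\begin{equation}\label{eq:chain}
\cls{WL}\preceq\cls{GNN}^\sigma\subseteq\cls{anon}\preceq\cls{WL}.
\end{equation}
The inclusion is Example~\ref{ex:gnn}. The next two subsections give the two ends.

\subsection{General MPNNs}
We state the upper bound so that it also serves in Section~\ref{sec:deg}.

\begin{proposition}\label{prop:upper}
Every degree-aware MPNN satisfies $\bc^{(t+1)}\sqsubseteq\bL^{(t)}$ for all $t$.
If its messages do not depend on $d_u$, then $\bc^{(t)}\sqsubseteq\bL^{(t)}$ for
all $t$. In particular, $\cls{anon}\preceq\cls{WL}$.
\end{proposition}
\begin{proof}
Put $k=1$ for the first claim and $k=0$ for the second. We prove
$\bc^{(t+k)}\sqsubseteq\bL^{(t)}$ by induction on $t$. For $t=0$ this says
$\bc^{(k)}\sqsubseteq\bnu$, which is clear.

Let $t\ge1$ and $\bc^{(t+k)}_v=\bc^{(t+k)}_w$. Then $v$ and $w$ agree under
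$\bc^{(t+k-1)}$, and some bijection $N(v)\to N(w)$ preserves $\bc^{(t+k-1)}$. In
particular, $d_v=d_w$. By induction, $\bL^{(t-1)}_v=\bL^{(t-1)}_w$ and the
bijection preserves $\bL^{(t-1)}$. If $k=1$, it preserves $\bc^{(1)}$ and hence
also degrees. In both cases $v$ and $w$ receive the same multiset of messages, so
$\bL^{(t)}_v=\bL^{(t)}_w$.
\end{proof}

\subsection{MPNNs based on graph neural networks}
The following lemma says that one layer can make any labelling independent
without changing its classes.

\begin{lemma}\label{lem:gram}
For every labelling $\bY$ there are a matrix $\bW$ and a bias matrix $\bB$ such
that $\sigma(\bY\bW+\bB)$ is independent and $\sigma(\bY\bW+\bB)\equiv\bY$.
\end{lemma}
\begin{proof}
List the distinct rows of $\bY$ as $\by_1,\dots,\by_m$, in order of non-decreasing
Euclidean length. For $i<j$,
\[
\langle\by_i,\by_j\rangle<\tfrac12\bigl(\|\by_i\|^2+\|\by_j\|^2\bigr)
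\le\langle\by_j,\by_j\rangle .
\]
So there is a rational $\theta_j<\langle\by_j,\by_j\rangle$ that exceeds
$\langle\by_i,\by_j\rangle$ for all $i<j$. Numbering columns from $0$, take
\[
\bW:=\bigl(\mathbf{0},\by_1^{\top},\dots,\by_m^{\top}\bigr),\qquad
\bb:=-(1,\theta_1,\dots,\theta_m).
\]
The layer sends $\by_i$ to
\[
\bz_i=\bigl(\sigma(-1),\ \sigma(\langle\by_i,\by_1\rangle-\theta_1),\ \dots,\
\sigma(\langle\by_i,\by_m\rangle-\theta_m)\bigr).
\]
In the matrix with rows $\bz_1,\dots,\bz_m$, subtract column $0$ from all other
columns. By~\eqref{eq:sigma}, entry $(i,j)$ becomes zero for $i<j$ and non-zero
for $i=j$. The matrix therefore has rank $m$. So the $\bz_i$ are linearly
independent and, in particular, distinct.
\end{proof}

Next we look at aggregation. For $S\subseteq V$ put
$\bP(v,S):=\sum_{u\in S}\bP_{vu}$. If $\bL$ has the row $\bx_S$ on its class $S$,
then $(\bP\bL)_v=\sum_S\bP(v,S)\,\bx_S$. For independent $\bL$ we may compare
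coefficients:
\begin{equation}\label{eq:coeff}
(\bP\bL)_v=(\bP\bL)_w\iff \bP(v,S)=\bP(w,S)\text{ for every class $S$ of $\bL$.}
\end{equation}
Call $\bP$ \emph{faithful} if, for all $v,w\in V$ and $S\subseteq V$, the equality
$\bP(v,S)=\bP(w,S)$ implies $[v\in S]=[w\in S]$ and $|N(v)\cap S|=|N(w)\cap S|$.
For $0<p<1$ the matrix $\bA+p\bI$ is faithful, as one sees by taking the integer
and fractional parts of
\[
(\bA+p\bI)(v,S)=|N(v)\cap S|+p\,[v\in S].
\]

\begin{proposition}\label{prop:sim}
If $\bP$ is faithful, then for every $T$ some $\bP$-network satisfies
$\bL^{(t)}\sqsubseteq\bc^{(t)}$ for all $t\le T$.
\end{proposition}
\begin{proof}
Define layer $t$ by applying Lemma~\ref{lem:gram} to $\bY=\bP\bL^{(t-1)}$. Then
all labellings are independent and $\bL^{(t)}\equiv\bP\bL^{(t-1)}$. We have
$\bL^{(0)}=\bc^{(0)}$. Assume $\bL^{(t-1)}\sqsubseteq\bc^{(t-1)}$ and let
$\bL^{(t)}_v=\bL^{(t)}_w$. By~\eqref{eq:coeff} and faithfulness, $v$ and $w$ lie
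in the same class of $\bL^{(t-1)}$ and have equally many neighbours in each class
of $\bL^{(t-1)}$. Every class of $\bc^{(t-1)}$ is a union of such classes, so
$\bc^{(t)}_v=\bc^{(t)}_w$.
\end{proof}

An $(\bA+p\bI)$-network belongs to $\cls{GNN}^\sigma$: take
$\bW_1^{(t)}=p\bW^{(t)}$ and $\bW_2^{(t)}=\bW^{(t)}$. Hence
$\cls{WL}\preceq\cls{GNN}^\sigma$. This completes~\eqref{eq:chain} and the proof
of Theorem~\ref{thm:anon}.

\begin{remark}\label{rem:form}
The construction also yields the restricted form
$\sigma((\bA+p\bI)\bL^{(t-1)}\bW^{(t)}-q\bJ)$ obtained in~\cite{GMP}, and it does
so for every prescribed $q>0$. If $\bP$ is non-negative with positive diagonal,
then $\bP(v,S)>0$ for the class $S$ of $v$. For independent $\bL$, no row of
$\bP\bL$ is therefore zero, and we can choose all $\theta_j>0$ in
Lemma~\ref{lem:gram}. Put $\theta_0=1$ and multiply column $j$ of both $\bW$ and
$\bB$ by $q/\theta_j$. The bias becomes $-q\bJ$, and no argument of $\sigma$
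changes sign.

Moreover, $m\le n$ columns suffice, as in~\cite{GMP}. For ReLU, column $0$
vanishes and can be dropped. For sign, column $1$ can be dropped, since column $0$
can take its place in the triangular matrix.
\end{remark}

\section{The power of degree-aware MPNNs}\label{sec:deg}

\begin{theorem}[{\cite[Theorem~6.1]{GMP}}]\label{thm:deg}
The following relations hold.
\begin{enumerate}
\item $\cls{WL}\preceq\cls{deg}$, whereas $\cls{deg}\not\preceq\cls{WL}$.
\item $\cls{deg}\preceq_{+1}\cls{WL}$.
\item $\dgnn{i}\preceq\cls{WL}$ for $i=1,3$, whereas
$\dgnn{i}\not\preceq\cls{WL}$ for $i=2,4,5,6$.
\item $\cls{WL}\preceq\dgnn{6}$, whereas $\cls{WL}\not\preceq\dgnn{i}$ for
$i=1,\dots,5$.
\end{enumerate}
\end{theorem}

We prove the positive statements first and the separations afterwards.

\subsection{Upper and lower bounds}
The relation $\cls{WL}\preceq\cls{deg}$ follows from~\eqref{eq:chain} and
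$\cls{anon}\subseteq\cls{deg}$. Item~2 is the first claim of
Proposition~\ref{prop:upper}. Its second claim and Example~\ref{ex:gcn} give
$\dgnn{i}\preceq\cls{WL}$ for $i=1,3$. Finally, $\bP_6=\bA+p\bI$ when $r=1$, so
Proposition~\ref{prop:sim} gives $\cls{WL}\preceq\dgnn{6}$.

\begin{remark}\label{rem:r}
The choice $r=1$ is only a convenience. Given $G$ and $0<p<1$, the matrix $\bP_6$
is faithful for all but finitely many $r\in[0,1]$. Indeed, each of the finitely
many differences $\bP_6(v,S)-\bP_6(w,S)$ is analytic in $r$ on a neighbourhood of
$[0,1]$. Those that do not vanish at $r=1$ thus have finitely many zeros in
$[0,1]$. Away from these zeros, $\bP_6$ inherits faithfulness from $\bA+p\bI$.
\end{remark}

\subsection{Separations}
Let $G_0$ be the disjoint union of an edge $v_1v_2$ and a path $v_3v_4v_5$,
labelled by $\be_1=(1,0)$ and $\be_2=(0,1)$ as follows:
\[
\underset{v_1}{\be_1}\ \rule[0.5ex]{2em}{0.5pt}\ \underset{v_2}{\be_2}
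\qquad\qquad
\underset{v_3}{\be_1}\ \rule[0.5ex]{2em}{0.5pt}\ \underset{v_4}{\be_2}\
\rule[0.5ex]{2em}{0.5pt}\ \underset{v_5}{\be_2}
\]

\begin{proposition}\label{prop:five}
The first round on $G_0$ witnesses $\cls{WL}\not\preceq\dgnn{i}$ for
$i=1,\dots,5$, and $\dgnn{i}\not\preceq\cls{WL}$ for $i=2,4,5,6$.
\end{proposition}
\begin{proof}
Two vertices with the same row in $\bP_i$ receive the same label from any layer of
a $\bP_i$-network. For $i=1,2$ the rows of $v_3$ and $v_5$ coincide, as these are
leaves with the same neighbour. For $i=3,4,5$ the rows of $v_1$ and $v_2$
coincide, as the block of $\bP_i$ on this component is a multiple of $\bJ$. Both
pairs are distinguished by $\bnu$, and hence by $\bc^{(1)}$. This proves the first
claim.

For the second, note that $\bc^{(1)}_{v_1}=(\be_1,\ldbl\be_2\rdbl)=\bc^{(1)}_{v_3}$.
With $\bW=\be_2^\top$, the entries of $\bP_i\bnu\bW$ at $v_1$ and $v_3$ are
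\[
\begin{array}{c|ccc}
 & i=2,5 & i=4 & i=6\\ \hline
(\bP_i)_{v_1v_2} & 1 & 1/2 & 1\\
(\bP_i)_{v_3v_4} & 1/\sqrt2 & 1/\sqrt6 & 1/\sqrt{2-r}
\end{array}
\]
The two values differ in each case, where for $i=6$ we take any $r<1$. Let the
bias be minus their mean. Then $\bL^{(1)}_{v_1}\neq\bL^{(1)}_{v_3}$
by~\eqref{eq:sigma}.
\end{proof}

Since $\dgnn{4}\subseteq\cls{deg}$, we also get $\cls{deg}\not\preceq\cls{WL}$.
This completes the proof of Theorem~\ref{thm:deg}.

\subsection{GCNs with a fixed normalisation}\label{subsec:fixed}
In addition to Theorem~\ref{thm:deg}, the end of Section~6 of~\cite{GMP} asserts
that the simulation works for every normalisation determined by degrees. In
particular, it asserts $\cls{WL}\preceq\cls{GCN}^{+}$, where $\cls{GCN}^{+}$ is
our name for the class of $\bP$-networks with
\[
\bP=(\bD+\bI)^{-1/2}(\bA+p\bI)(\bD+\bI)^{-1/2},\qquad 0\le p\le1 .
\]
The argument uses that scaling each row by a function of the degree preserves
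independence~\cite[Lemma~6.11]{GMP}. However, two vertices with equal labels and
different degrees can then receive distinct, proportional rows. The assertion
itself also fails.

\begin{example}
Let $v$ and $w$ have degree $3$ and label $\be_1$. Give $v$ one neighbour with
label $\be_1$ and degree $3$, and two with label $\be_2$ and degree $15$. Give $w$
one neighbour with label $\be_2$ and degree $3$, and two with label $\be_1$ and
degree $15$. Attain these degrees by attaching leaves labelled $\be_1$. Then
$\bc^{(1)}_v\neq\bc^{(1)}_w$. A neighbour of degree $3$ has weight $1/4$ in $\bP$
and one of degree $15$ has weight $1/8$, so
\[
(\bP\bnu)_v=\tfrac{p}{4}\,\be_1+\tfrac14\,\be_1+\tfrac14\,\be_2=(\bP\bnu)_w .
\]
No choice of $p$, weights or bias distinguishes $v$ from $w$ in the first round.
\end{example}

One extra round removes the obstacle.

\begin{proposition}
$\cls{WL}\preceq_{+1}\cls{GCN}^{+}$. No extra round is needed on graphs whose
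input labels determine the degrees.
\end{proposition}
\begin{proof}
Let $\bg$ be the labelling with $g_v=(1+d_v)^{-1/2}$. The quantities
\[
\bP(v,S)=p\,g_v^2\,[v\in S]+g_v\sum_{u\in N(v)\cap S}g_u
\]
form a finite family of affine functions of $p$. Choose a rational $p\in(0,1)$ at
which no two distinct functions of this family agree.

Let $\bL$ be independent and $(\bP\bL)_v=(\bP\bL)_w$. By~\eqref{eq:coeff},
$\bP(v,S)$ and $\bP(w,S)$ have the same slope and the same constant term for every
class $S$ of $\bL$. The slopes give $\bL_v=\bL_w$ and $g_v=g_w$. Thus
$\bP\bL\sqsubseteq\bL$ and $\bP\bL\sqsubseteq\bg$. If $\bL\sqsubseteq\bg$, then
$\bg$ is constant on $S$, and the constant terms give
$|N(v)\cap S|=|N(w)\cap S|$. So $\bL\sqsubseteq\bg$ and $\bL\sqsubseteq\bc^{(t)}$
together imply $\bP\bL\sqsubseteq\bc^{(t+1)}$.

Now choose the layers as in Proposition~\ref{prop:sim}. Then
$\bL^{(1)}\sqsubseteq\bc^{(0)}$, and $\bL^{(t)}\sqsubseteq\bg$ for all $t\ge1$.
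Induction gives $\bL^{(t+1)}\sqsubseteq\bc^{(t)}$. If $\bnu\sqsubseteq\bg$, the
induction can start at $\bL^{(0)}$ and gives $\bL^{(t)}\sqsubseteq\bc^{(t)}$.
\end{proof}

By Remark~\ref{rem:form}, the bias can again be taken to be $-q\bJ$ for any $q>0$.

\section{Conclusions}\label{sec:concl}
The simulation of the WL algorithm alternates between two facts. Aggregating an
independent labelling reveals the sums $\bP(v,S)$, and a layer whose weights are
its own inputs restores independence. The second fact involves no graph, and it
holds for every activation function that satisfies~\eqref{eq:sigma}, including
truncated ReLU and the Heaviside function. To simulate the WL algorithm with a new
propagation matrix, it is therefore enough to check that the matrix is faithful.

With sign activation, one-hot input, $p=1/2$ and free biases, all weights of our
$(\bA+p\bI)$-network are multiples of $1/2$ of absolute value below $n$. We have
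not tried to control the size of the weights for ReLU.

\end{document}
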